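# Optimal Dimensionality Reductions for the Volumes of Small Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $n$ points in Euclidean space, an integer $2\le k\le n$ and an accuracy $0<\varepsilon\le 1/2$. Magen and Zouzias showed that the points can be mapped into $O(k/\varepsilon+\varepsilon^{-2}\log n)$ dimensions so that each subset of size $s\le k$ keeps its volume up to a factor $(1\pm\varepsilon)^{s-1}$. We determine the optimal dimension, up to absolute constants, for all values of the parameters. It is
$$\min\Big\{\,n,\ \frac k\varepsilon+\frac{\log n}{\varepsilon^2},\ \frac{k}{\varepsilon^2}\log\Big(2+\frac{\varepsilon^2n}{k}\Big)\Big\}.$$
The third term is a new upper bound, attained by a linear map. It extends Jain's sharp form of the Johnson–Lindenstrauss lemma from distances to volumes. The matching lower bound holds for arbitrary maps. Along the way we prove the rank bound conjectured by Magen and Zouzias.

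## 1 Introduction

The Johnson–Lindenstrauss lemma [8] places any $n$ Euclidean points in $O(\varepsilon^{-2}\log n)$ dimensions with relative error $\varepsilon$ in the distances. The best possible dimension is now known to be of order $\min\{n,\varepsilon^{-2}\log(2+\varepsilon^2n)\}$. The lower bound is due to Larsen and Nelson [9] and Alon and Klartag [3], and the upper bound to Jain [7].

A distance is the volume of a two-point set, and one may ask for the same guarantee on larger sets. Call $f:P\to\mathbb R^d$ a *$(k,\varepsilon)$-embedding* if every $S\subseteq P$ with $2\le s=|S|\le k$ satisfies
$$(1-\varepsilon)^{s-1}\operatorname{vol}(S)\le \operatorname{vol}(f(S))\le(1+\varepsilon)^{s-1}\operatorname{vol}(S).$$
Let $D(n,k,\varepsilon)$ be the least $d$ for which every $n$-point Euclidean set has such an embedding. Magen [10] proved that $D=O(k\varepsilon^{-2}\log n)$, and Magen and Zouzias [11] lowered this to $O(k/\varepsilon+\varepsilon^{-2}\log n)$. We find the true order of $D$.

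**Theorem 1 (Main theorem).** *For all $2\le k\le n$ and $0<\varepsilon\le1/2$,*
$$D(n,k,\varepsilon)=\Theta\left(\min\left\{n,\ \frac k\varepsilon+\frac1{\varepsilon^2}\min\Big\{\log n,\ k\log\Big(2+\frac{\varepsilon^2n}{k}\Big)\Big\}\right\}\right),$$
*with absolute implied constants. The upper bound is attained by a linear map.*

This has the same order as the expression in the abstract. For an example, take $\varepsilon^2=(\log n)/n$. The bound of [11] is then of order at least $n$, whereas Theorem 1 gives $\Theta(n\log\log n/\log n)$ for every fixed $k$. An improvement by more than a constant requires $k\log(2+\varepsilon^2n/k)=o(\log n)$. Outside that range the theorem shows that the better of [11] and the identity map is optimal.

The lower bounds previously available were $k-1$ and the bound for distances. We add two more. First, the regular simplex needs $\Omega(\min\{n,k/\varepsilon\})$ dimensions, as conjectured in [11]. Second, the factor $k$ in front of the new logarithm is necessary. In particular, the natural common refinement of [11] and [7], namely $O(k/\varepsilon+\varepsilon^{-2}\log(2+\varepsilon^2n))$, is false.

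Our upper bound follows Jain's scheme [7]: find a symmetric contraction $A$ with many eigenvalues equal to $-1$, apply $(I+A)^{1/2}$, and repeat. In dimension $m$, his construction controls $N$ quadratic forms with error $O(\sqrt{\log(2+N/m^2)/m})$. Triangles already give about $n^3$ forms, which restores the factor $\log n$. We avoid this loss by the following principle, made precise in Lemma 1.

**Claim.** *In partial colouring by projection, a small set of constraints can be imposed exactly so that the solution has a short projection onto every subspace spanned by few constraints, however close to dependent they are.*

The forms relevant to an $s$-point set lie in the span of at most $s^2$ members of one list of at most $n^2$ matrices. We therefore pay only for that list. Partial colouring by projection is due to Rothvoss [13]. We choose the exact constraints with a cardinality penalty, a device familiar from model selection [4]. We then count sign patterns of low-rank matrices in the manner of Alon, Frankl and Rödl [2].

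Our second lower bound builds on the sparse-vector instances of [9] and on a volume argument from [3]. The new ingredient is a set of extra coordinates taken from a Hadamard matrix. They make the volume of a $k$-point set sensitive to errors of size $\varepsilon/\sqrt k$ in the inner products.

Volume-respecting embeddings of general metrics were introduced by Feige [6]. Zouzias [16] studied Euclidean volumes when the target dimension is very small and the distortion is large. Deshpande and Rademacher [5] applied the theorem of [11] to volume sampling.

## 2 Notation and Preliminaries

Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. The volume of $s$ points is the $(s-1)$-dimensional measure of their convex hull. Thus $((s-1)!\operatorname{vol}\{p_1,\dots,p_s\})^2$ is the Gram determinant of $p_2-p_1,\dots,p_s-p_1$. Symmetric matrices carry the Frobenius inner product and norm $\|\cdot\|_F$. The function $D$ is nondecreasing in $n$ and $k$ and nonincreasing in $\varepsilon$. For $|x|\le1/2$ we use $|\log(1+x)|\le2|x|$ and $|\log(1+x)-x|\le x^2$.

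We quote three results.

**Theorem 2 ([11, Theorem 1]).** *For $2\le k\le n$ and $0<\varepsilon\le1/2$, every $n$-point Euclidean set has a linear $(k,\varepsilon)$-embedding into $O(k/\varepsilon+\varepsilon^{-2}\log n)$ dimensions.*

**Theorem 3 ([9], [3]; see also [7]).** *For $n\ge2$ and $0<\varepsilon\le1/2$,*
$$D(n,2,\varepsilon)=\Omega(\min\{n,\varepsilon^{-2}\log(2+\varepsilon^2n)\}).$$

When $\varepsilon$ is bounded below by a constant, this is the elementary packing bound $\Omega(\log n)$.

**Theorem 4 (Warren [15]).** *For $1\le p\le M$, a list of $M$ real polynomials of degree at most two in $p$ variables takes at most $(8eM/p)^p$ sign patterns in $\{-1,1\}^M$.*

## 3 A Constant Fraction of the Dimensions Can Be Removed

We begin with the precise form of the Claim.

**Lemma 1.** *Let $\mathcal C$ be a closed convex set containing $0$ in a Euclidean space, let $g,w_1,\dots,w_N$ be vectors, and let $\eta>0$. For $J\subseteq[N]$ put $V_J=\operatorname{span}\{w_i:i\in J\}$, and let $a_J$ be the point of $\mathcal C\cap V_J^\perp$ nearest to $g$. There is a set $J$ with $|J|\le\|g\|^2/\eta^2$ such that*
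$$\|\operatorname{proj}_{V_T}a_J\|^2\le\eta^2|T|\qquad\text{for every }T\subseteq[N].$$

*Proof.* Put $\Phi(J)=\|g-a_J\|^2$, so that $0\le\Phi(J)\le\|g\|^2$. Choose $J$ to maximize $\Phi(J)-\eta^2|J|$. Comparison with the empty set gives $\eta^2|J|\le\|g\|^2$.

Fix $T$. The point $a_{J\cup T}$ belongs to the convex set $\mathcal C\cap V_J^\perp$, whose nearest point to $g$ is $a_J$. Hence $\langle g-a_J,a_{J\cup T}-a_J\rangle\le0$, and
$$\|a_J-a_{J\cup T}\|^2\le\Phi(J\cup T)-\Phi(J)\le\eta^2|T|.$$
The last step uses the maximality of $J$. Since $a_{J\cup T}$ is orthogonal to $V_T$, the left side is at least $\|\operatorname{proj}_{V_T}a_J\|^2$. □

We apply this to the set of symmetric contractions, and show that for some $g$ the nearest point has many extreme eigenvalues.

**Lemma 2.** *There are absolute constants $\alpha\in(0,1)$, $K$ and $m_0$ with the following property. Let $m_0\le m\le n$ and $v_1,\dots,v_n\in\mathbb R^m$, and let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{v_i:i\in S\}$. Then there is a symmetric matrix $A$ with $-I\preceq A\preceq I$ such that $\operatorname{rank}(I+A)\le(1-\alpha/2)m$ and, for every $S\subseteq[n]$,*
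$$\|\Pi_SA\Pi_S\|_F\le|S|\,\eta(m),\qquad\text{where }\ \eta(m)=\sqrt{\frac{K\log(2n/m)}{m}}.\tag{1}$$

*Proof.* Fix $0<\alpha\le1/6$ with $(8e/(6\alpha))^{6\alpha}\le2^{1/4}$, and take $m_0\ge1/\alpha$. Write $M=m(m+1)/2$ and $L=\log(2n/m)\ge\log2$.

For each of the $2^M$ symmetric matrices $\Sigma$ with entries $\pm1$, apply Lemma 1 in the space of symmetric matrices, with
$$\mathcal C=\{X:-I\preceq X\preceq I\},\qquad g=\frac{10}{\sqrt m}\Sigma,\qquad \eta=\eta(m),$$
and with the list $w_{ij}=v_iv_j^t+v_jv_i^t$, $i\le j$. As $\|g\|_F^2=100m$, we obtain a matrix $A=a_J$ with
$$|J|\le u:=\frac{100m^2}{KL}.$$

The matrices $w_{ij}$ with $i,j\in S$ span the symmetric matrices whose range lies in that of $\Pi_S$. The projection of $A$ onto this space is $\Pi_SA\Pi_S$. Thus (1) holds for every $\Sigma$. It suffices to find one $\Sigma$ for which $A$ has more than $\alpha m$ eigenvalues in $\{-1,1\}$, since then $A$ or $-A$ is as required. Suppose there is none.

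The point $0$ lies in $V_J^\perp$ and in the interior of $\mathcal C$. The normal cone of their intersection at $A$ is therefore the sum of the two normal cones [12, Corollary 23.8.1]. This gives
$$g-A=Y+Z,\qquad Y\in V_J,\qquad \langle Z,A\rangle=\max_{X\in\mathcal C}\langle Z,X\rangle .$$
Diagonalize $Z=\sum z_i\xi_i\xi_i^t$. The maximum equals $\sum|z_i|$, so $\xi_i^tA\xi_i=\operatorname{sign}z_i$ whenever $z_i\ne0$. For a contraction this forces $A\xi_i=\pm\xi_i$. By our supposition, $\operatorname{rank}Z\le\alpha m$.

Since $\|A\|_F^2\le m$, at most $m^2/100\le M/50$ entries of $A$ have absolute value at least $10/\sqrt m$. At all other entries, $Y+Z$ has the sign of $\Sigma$. Adding a small common number $\tau$ to all entries removes any zeros and keeps the nonzero signs. So, on and above the diagonal, $\Sigma$ differs in at most $M/50$ places from the sign pattern of a matrix
$$Y+UW^t+\tau\mathbf 1\mathbf 1^t,\qquad Y\in V_J,\quad U,W\in\mathbb R^{m\times\lfloor\alpha m\rfloor}.\tag{2}$$

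We count the matrices $\Sigma$ that have such a description.

* The number of choices of $J$ is at most $(en^2/u)^u$. We have $\log(en^2/u)\le3L+\log K\le L(3+2\log K)$, so this number is at most $\exp(100m^2(3+2\log K)/K)$. For a large absolute $K$ it is at most $2^{M/4}$, and also $u\le\alpha M$.
* For fixed $J$, the entries of (2) are polynomials of degree at most two in at most $u+2\alpha m^2+1\le6\alpha M$ variables. The bound in Theorem 4 increases with $p$, so there are at most $2^{M/4}$ sign patterns.
* A Hamming ball of radius $M/50$ has at most $2^{M/4}$ elements, because the binary entropy of $1/50$ is below $1/4$.

This accounts for at most $2^{3M/4}$ of the $2^M$ matrices $\Sigma$, a contradiction. □

## 4 Extension to an Arbitrary Target Dimension

The error $\eta(m)$ grows geometrically as the dimension falls. As in [7], the last step dominates the total.

**Theorem 5.** *There is an absolute constant $K_1$ such that the following holds. Let $m_0\le d\le n$ and $\theta=K_1\sqrt{\log(2n/d)/d}$. For every $n$-point Euclidean set $P$ there is a linear map $f$ into $\mathbb R^d$ such that*
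$$e^{-(s-1)\sqrt{2s}\,\theta}\operatorname{vol}(S)\le\operatorname{vol}(f(S))\le e^{(s-1)\sqrt{2s}\,\theta}\operatorname{vol}(S)$$
*whenever $S\subseteq P$ and $2\le s=|S|\le1/(2\theta)$.*

*Proof.* We may assume $P\subset\mathbb R^n$. While the current dimension $m$ exceeds $d$, apply Lemma 2 to the current points, map them by $(I+A)^{1/2}$, and take the range of this map as the new ambient space. Let $f$ be the composition.

Number the steps backwards, starting from $0$. Step $j$ takes place in dimension at least $d(1-\alpha/2)^{-j}$, so its value of $\eta(m)$ is at most $(1-\alpha/2)^{j/2}\eta(d)$. For a suitable $K_1$, these values sum to at most $\theta$.

Affinely dependent sets stay dependent. Consider a set $S$ whose image is affinely independent before a given step. Let $F$ be the $(s-1)$-dimensional span of the differences of the image points, and let $\mu_1,\dots,\mu_{s-1}$ be the eigenvalues of the compression of $A$ to $F$. Since $F$ lies in the range of $\Pi_S$, inequality (1) gives
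$$\Big(\sum\mu_i^2\Big)^{1/2}\le s\eta(m)\le\frac12 .$$
The step multiplies the volume by $\prod(1+\mu_i)^{1/2}>0$. The logarithm of this factor has absolute value at most
$$\sum|\mu_i|\le s\sqrt{s-1}\,\eta(m)\le(s-1)\sqrt{2s}\,\eta(m).$$
Summing over the steps proves the theorem. □

**Remark.** The same estimate shows that $f$ changes every length in $\operatorname{span}S$ by a factor between $e^{-s\theta}$ and $e^{s\theta}$. Hence $O(k^2\varepsilon^{-2}\log(2+\varepsilon^2n/k^2))$ dimensions preserve, within $1\pm\varepsilon$, the distance from each point to the affine hull of any $k-1$ others. This problem was studied in [10].

## 5 The Regular Simplex Needs $k/\varepsilon$ Dimensions

Let $\sigma_\ell$ be the elementary symmetric polynomial of degree $\ell$. For $\ell=2$, the next lemma is a form of the usual trace bound on rank (see [1]).

**Lemma 3.** *Let $2\le\ell\le\nu$, and let $\lambda\in[0,\infty)^\nu$ have exactly $\rho\ge1$ nonzero entries. If*
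$$\sigma_\ell(\lambda)\ge e^{-\beta\ell}\binom\nu\ell\Big(\frac{\sigma_1(\lambda)}\nu\Big)^\ell,$$
*then $1/\rho\le1/\nu+2\beta/(\ell-1)$.*

*Proof.* Since $\sigma_\ell(\lambda)>0$, we have $\rho\ge\ell$. Maclaurin's inequality for the nonzero entries gives $\sigma_\ell(\lambda)\le\binom\rho\ell(\sigma_1(\lambda)/\rho)^\ell$. Therefore
$$e^{-\beta\ell}\le\prod_{j=0}^{\ell-1}\frac{1-j/\rho}{1-j/\nu}\le\exp\left(-\binom\ell2\Big(\frac1\rho-\frac1\nu\Big)\right).$$
Here we used $(1-a)/(1-b)\le1-(a-b)$ for $0\le b\le a<1$. Taking logarithms finishes the proof. □

**Theorem 6.** *Let $3\le k\le n$ and $0<\varepsilon\le1/2$. If the standard basis $\{e_1,\dots,e_n\}$ has a $(k,\varepsilon)$-embedding into $\mathbb R^d$, then*
$$\frac1d\le\frac1{n-1}+\frac{12\varepsilon}{k-2}.$$

*Proof.* Let $y_1,\dots,y_n$ be any points with sum zero. Let $\Gamma$ be their Gram matrix and $\lambda$ the list of its $n-1$ eigenvalues on $\mathbf1^\perp$. For $|S|=s$ put $w(S)=((s-1)!\operatorname{vol}\{y_i:i\in S\})^2$.

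For $\tau>0$, the lifted points $(y_i,\sqrt\tau)$ have Gram matrix $\Gamma+\tau\mathbf1\mathbf1^t$, with eigenvalues $\lambda$ and $n\tau$. Its $s\times s$ principal minors therefore sum to $\sigma_s(\lambda)+n\tau\sigma_{s-1}(\lambda)$. By the base-times-height formula, the minor indexed by $S$ equals $w(S)(\tau+h_S^2)$, where $h_S$ is the distance from $0$ to the affine hull of $\{y_i:i\in S\}$. Comparing coefficients of $\tau$ gives
$$\sum_{|S|=s}w(S)=n\,\sigma_{s-1}(\lambda).\tag{3}$$

For the centred standard basis, all entries of $\lambda$ equal $1$. Now let $\lambda$ belong to the centred image. Identity (3), with $s=2$ and $s=k$, yields
$$\sigma_1(\lambda)\le(1+\varepsilon)^2(n-1),\qquad\sigma_{k-1}(\lambda)\ge(1-\varepsilon)^{2(k-1)}\binom{n-1}{k-1}.$$
Apply Lemma 3 with $\nu=n-1$, $\ell=k-1$, $\rho\le d$ and $\beta=2\log\frac{1+\varepsilon}{1-\varepsilon}\le6\varepsilon$. □

**Corollary 1.** *Let $2\le k\le n$ and $0<\varepsilon\le1/2$. Let $X$ be a positive semidefinite $n\times n$ matrix whose $s\times s$ principal minors lie in $[(1-\varepsilon)^{s-1},1]$ for all $s\le k$. Then*
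$$\operatorname{rank}X\ge\Big(\frac1n+\frac{4\varepsilon}k\Big)^{-1}=\Omega(\min\{n,k/\varepsilon\}).$$

*Proof.* The eigenvalues satisfy $\sigma_1=n$ and $\sigma_k\ge(1-\varepsilon)^{k-1}\binom nk$. Apply Lemma 3 with $\nu=n$, $\ell=k$ and $\beta=2\varepsilon(k-1)/k$. □

This is the conjecture in [11, Section 6], with the implied constant applied to both terms of the minimum. That reading is necessary: the unit vertices of a centred regular simplex give rank $n-1$ for $k=2$ and $\varepsilon=(n-1)^{-2}$.

## 6 Volumes Detect Smaller Errors Than Distances Do

This section proves the following bound.

**Theorem 7.** *There are absolute constants $n_0$ and $c>0$ such that the following holds for $n\ge n_0$. Let $r\ge1$ be a power of two, let $q$ be a multiple of $r$, and put $Q=\lfloor n/(3q)\rfloor$. Suppose that $q\ge\sqrt n$, $Q\ge2$ and $Q^r\le\sqrt n$. Then, for $\varepsilon=10^{-3}\sqrt{r/q}$,*
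$$D(n,2r+1,\varepsilon)\ge c\,q\log Q.$$

We keep these parameters throughout the section and assume that $n$ is large. Note that $r\le\log_2n$ and $n\le6qQ$. We will construct many point sets whose images must have noticeably different inner products, and then count.

Put $N=r\lfloor n/(2r)\rfloor$, so that $n/3\le N\le n/2$. Split $[q]$ into equal classes $T_1,\dots,T_r$ and $[N]$ into equal classes $W_1,\dots,W_r$. Let $(h_{ab})$ be an $r\times r$ Hadamard matrix. Let $H=(h_{ab}/\sqrt r)$ be the corresponding orthogonal matrix, with columns $\zeta_1,\dots,\zeta_r$.

A *table* is an array $\omega\in[Q]^{N\times q}$. It defines a set $P_\omega\subset\mathbb R^r\oplus\mathbb R^{q\times Q}$ consisting of the origin and the points
$$x_{t,i}=e_a\oplus e_{t,i}\qquad(t\in T_a,\ i\in[Q]),$$
$$y_j=\zeta_b\oplus\frac1{\sqrt q}\sum_{a=1}^r\sum_{t\in T_a}h_{ab}\,e_{t,\omega_{jt}}\qquad(j\in W_b).$$
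There are at most $1+qQ+N\le n$ points, and the nonzero ones have squared norm $2$. For $t\in T_a$ and $j\in W_b$,
$$h_{ab}\langle x_{t,i},y_j\rangle=\frac1{\sqrt r}+\frac{\mathbf 1[\omega_{jt}=i]}{\sqrt q}.\tag{4}$$

Let $\mu=N/(rQ^r)\ge\sqrt n/(3r)$. Call $\omega$ *good* if it has the following two properties.

1. $|\langle y_j,y_{j'}\rangle|\le q^{-1/3}$ whenever $j$ and $j'$ lie in different classes.
2. For every $b$, every $(t_1,\dots,t_r)\in T_1\times\dots\times T_r$ and every $(i_1,\dots,i_r)\in[Q]^r$, the number of $j\in W_b$ with $\omega_{jt_a}=i_a$ for all $a$ lies between $1$ and $2\mu$.

**Lemma 4.** *There is a family $\mathcal F$ of at least $\frac12Q^{Nq/6}$ good tables, any two of which differ in at least $Nq/4$ cells.*

*Proof.* Choose $\omega$ uniformly. An inner product in property 1 is a sum of $q$ independent terms, each in an interval of length $1/q$. Its mean is zero, because the columns of $H$ are orthogonal. By Hoeffding's inequality, property 1 fails with probability at most $2n^2\exp(-2q^{1/3})$.

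Each count in property 2 is binomial with mean $\mu$, so it leaves $[1,2\mu]$ with probability at most $2e^{-\mu/3}$. There are at most $n^{r+1}=\exp(O(\log^2n))$ counts. Thus at least half of all tables are good.

The number of tables that differ from a given one in at most $Nq/4$ cells is at most
$$2^{0.82Nq}(Q-1)^{Nq/4}\le Q^{5Nq/6}.$$
For $Q=2$ the inequality is immediate, and for $Q\ge3$ it follows from $2^{0.82}\le Q^{0.52}$. Choose $\mathcal F$ greedily among the good tables. □

A *transversal* is a choice of labels $(t_a,i_a)\in T_a\times[Q]$ and $j_b\in W_b$, for all $a,b\in[r]$. We write $x^a=x_{t_a,i_a}$ and $y^b=y_{j_b}$. Distances fix each inner product only up to $O(\varepsilon)$. The next lemma shows that a volume fixes a signed average up to $O(\varepsilon/\sqrt r)$.

**Lemma 5.** *Let $\omega$ be good and let $f$ be a $(2r+1,\varepsilon)$-embedding of $P_\omega$ with $f(0)=0$. Put $E(u,v)=\langle f(u),f(v)\rangle-\langle u,v\rangle$. Every transversal satisfies*
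$$\Big|\frac1{r^2}\sum_{a,b}h_{ab}E(x^a,y^b)\Big|\le\frac{27\varepsilon}{\sqrt r}=\frac{0.027}{\sqrt q}.$$

*Proof.* Squared distances have relative error at most $3\varepsilon$. Hence $|E(u,u)|\le6\varepsilon$, and polarization gives $|E(u,v)|\le18\varepsilon$.

Let $G$ be the Gram matrix of $x^1,\dots,x^r,y^1,\dots,y^r$, and write $G+E$ for the Gram matrix of their images. Define
$$G_0=\begin{pmatrix}2I&H\\H^t&2I\end{pmatrix}\succeq I,\qquad\text{so that}\qquad G_0^{-1}=\frac13\begin{pmatrix}2I&-H\\-H^t&2I\end{pmatrix}.$$
Let $\Delta$ be either $G-G_0$ or $G+E-G_0$. By (4), property 1 and $18\varepsilon\le q^{-1/3}$, its entries are at most $2q^{-1/3}$ in absolute value. For large $n$ it follows that
$$\|\Delta\|_F^2\le16r^2q^{-2/3}\le r\varepsilon\le\tfrac14 .$$
Applying $|\log(1+x)-x|\le x^2$ to the eigenvalues of $G_0^{-1/2}\Delta G_0^{-1/2}$ gives
$$|\log\det(G_0+\Delta)-\log\det G_0-\operatorname{tr}(G_0^{-1}\Delta)|\le r\varepsilon.\tag{5}$$

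The volume guarantee for the transversal together with the origin puts $\det(G+E)/\det G$ between $(1-\varepsilon)^{4r}$ and $(1+\varepsilon)^{4r}$. The logarithm of this ratio is thus at most $8r\varepsilon$ in absolute value. Subtracting the two instances of (5), we get $|\operatorname{tr}(G_0^{-1}E)|\le10r\varepsilon$.

Finally,
$$\operatorname{tr}(G_0^{-1}E)=\frac23\operatorname{tr}E-\frac2{3\sqrt r}\sum_{a,b}h_{ab}E(x^a,y^b),$$
and $|\operatorname{tr}E|\le12r\varepsilon$. The sum is therefore at most $27r^{3/2}\varepsilon$ in absolute value. □

**Lemma 6.** *Let $\omega\ne\omega'$ belong to $\mathcal F$. Let $f,f'$ be $(2r+1,\varepsilon)$-embeddings of $P_\omega,P_{\omega'}$ that fix the origin, and denote the points $y_j$ of $P_{\omega'}$ by $y_j'$. Then for some $t,i,j$,*
$$|\langle f(x_{t,i}),f(y_j)\rangle-\langle f'(x_{t,i}),f'(y'_j)\rangle|>\frac1{16\sqrt q}.$$

*Proof.* Choose the labels $t_a\in T_a$ and $i_a\in[Q]$ independently and uniformly. For each $b$, choose $j_b$ uniformly among those $j\in W_b$ with $\omega_{jt_a}=i_a$ for all $a$. This is possible by property 2.

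Given $t_1,\dots,t_r$, each $j\in W_b$ is chosen with probability at least $Q^{-r}/(2\mu)=r/(2N)$. So $(j_b,t_a)$ equals any given cell of $W_b\times T_a$ with probability at least $r^2/(2Nq)$. The two tables differ in at least $Nq/4$ cells. In expectation they therefore differ in at least $r^2/8$ of the cells $(j_b,t_a)$. Fix a transversal for which this happens.

Since $\omega_{j_bt_a}=i_a$ for all $a$ and $b$, equation (4) gives
$$\frac1{r^2}\sum_{a,b}h_{ab}\big(\langle x^a,y_{j_b}\rangle-\langle x^a,y'_{j_b}\rangle\big)\ge\frac1{8\sqrt q}.$$
By Lemma 5, applied to $f$ and to $f'$, the same average for the images is at least $(0.125-0.054)/\sqrt q>1/(16\sqrt q)$. Some term is at least this large. □

*Proof (of Theorem 7).* Write $d=D(n,2r+1,\varepsilon)=\gamma q\log Q$. We may assume $\gamma\le1$, and then $d\le n$. Embed each $P_\omega$, $\omega\in\mathcal F$, into $\mathbb R^d$, translating so that the origin is fixed. All image points have norm at most $2$.

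Pad the images of the $x$-points and of the $y$-points with zeros, to obtain two lists of length $n$. By Lemma 6, we may apply Lemma 7 of the Appendix with $\delta=1/(16\sqrt q)$. Here
$$\delta^2d=\frac{\gamma\log Q}{256},\qquad\log\frac{2n}d\le\log\frac{18Q}\gamma\le\frac{6\log Q}\gamma .$$
Together with Lemma 4 this gives, for an absolute constant $C$,
$$\frac{nq\log Q}{20}\le\log|\mathcal F|\le nd\log\frac C{\gamma^2}.$$
Thus $\gamma\log(C/\gamma^2)\ge1/20$, which bounds $\gamma$ below by an absolute constant. □

## 7 Proof of the Main Theorem

*Proof (of Theorem 1).* Put
$$z=\varepsilon^2n,\qquad\varphi(t)=t\log(2+z/t),\qquad R=\min\{z,\ \log n,\ \varphi(k)\}.$$
The function $\varphi$ is strictly increasing and unbounded, and $\varphi(Bt)\le B\varphi(t)$ for $B\ge1$. In each half of the proof, $B$ denotes a sufficiently large absolute constant.

*Upper bound.* Dimension $n$ always suffices. If $\varphi(k)>\log n$, the rest follows from Theorem 2.

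Suppose that $\varphi(k)\le\log n$. Then $k\le\log_2n$ and $z/k\le n^{1/k}\le\sqrt n$. Hence
$$\varepsilon^2k=\frac zk\cdot\frac{k^2}n\le\frac{(\log_2n)^2}{\sqrt n}\le5 .$$
Take $d=\lceil B\varepsilon^{-2}\varphi(k)\rceil\ge m_0$. We may assume $d\le n$. Since $2n/d\le z/k$, the parameter of Theorem 5 satisfies $\theta\le K_1\varepsilon/\sqrt{Bk}$. For large $B$ this gives both $k\theta\le1/2$ and $\sqrt{2k}\,\theta\le\varepsilon/2$. Because $1-\varepsilon\le e^{-\varepsilon/2}$ and $e^{\varepsilon/2}\le1+\varepsilon$, the map of Theorem 5 is a $(k,\varepsilon)$-embedding.

*Lower bound.* The expression in Theorem 1 is at most $\min\{n,k/\varepsilon\}+\varepsilon^{-2}R$, so we may treat the two terms separately. The bound $D=\Omega(\min\{n,k/\varepsilon\})$ follows from Theorem 6 if $k\ge3$, and from Theorem 3 if $k=2$.

It remains to prove $D=\Omega(\varepsilon^{-2}R)$. If $R\le B\varphi(1)$, then $R\le B\min\{z,\varphi(1)\}$, and Theorem 3 applies. Otherwise let $r$ be the largest power of two with $B\varphi(r)\le R$. By maximality, $R<2B\varphi(r)$. Write $y=z/r$. The three terms in the definition of $R$ have the following consequences.

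* From $\varphi(Br)\le B\varphi(r)\le\varphi(k)$ we get $k\ge Br\ge2r+1$.
* From $B\varphi(r)\le z$ we get $y\ge1$.
* From $B\varphi(r)\le\log n$ we get $n\ge2^B\ge n_0$, $r\le\log_2n$ and $y\le n^{1/B}$.

Let $q$ be the largest multiple of $r$ not exceeding $q_0=10^{-6}r/\varepsilon^2=10^{-6}n/y$. For large $B$ we have $q_0\ge2\sqrt n\ge2r$, and so $q\ge q_0/2\ge\sqrt n$. The integer $Q=\lfloor n/(3q)\rfloor$ satisfies
$$2+y\le Q\le10^6y\le(2+y)^{21}.$$
Consequently $Q^r\le e^{21\varphi(r)}\le n^{21/B}\le\sqrt n$. Also $\varepsilon\le10^{-3}\sqrt{r/q}$. Theorem 7 and the monotonicity of $D$ now give
$$D(n,k,\varepsilon)\ge cq\log Q\ge\frac{c\,\varphi(r)}{2\cdot10^{6}\,\varepsilon^{2}}=\Omega(\varepsilon^{-2}R).\qquad\square$$

## 8 Discussion

Magen and Zouzias asked whether any method can outperform Gaussian projections for volumes. Theorem 1 answers this for the worst-case dimension. When $\varepsilon\ge n^{-0.49}$, no method improves on their bound, truncated at $n$, by more than a constant. Closer to $\varepsilon=n^{-1/2}$, a map adapted to the points does better. For bounded $k$ it preserves all volumes in the same order of dimension that distances alone require. Its advantage ends when $k\log(2+\varepsilon^2n/k)$ reaches $\log n$.

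Unlike Theorem 2, the new upper bound comes with no claim about running time, since Lemma 1 optimizes over sets of constraints. It is open whether the same dimension can be reached in time polynomial in both $n$ and $k$. We also do not determine the optimal dimension for distances to affine hulls when $k$ grows.

## References

1. Alon, N.: Problems and results in extremal combinatorics I. Discrete Math. 273, 31–53 (2003)
2. Alon, N., Frankl, P., Rödl, V.: Geometrical realization of set systems and probabilistic communication complexity. In: FOCS 1985, pp. 277–280
3. Alon, N., Klartag, B.: Optimal compression of approximate inner products and dimension reduction. In: FOCS 2017, pp. 639–650
4. Birgé, L., Massart, P.: Gaussian model selection. J. Eur. Math. Soc. 3, 203–268 (2001)
5. Deshpande, A., Rademacher, L.: Efficient volume sampling for row/column subset selection. In: FOCS 2010. arXiv:1004.4057
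6. Feige, U.: Approximating the bandwidth via volume respecting embeddings. In: STOC 1998, pp. 90–99
7. Jain, V.: The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782 (2026)
8. Johnson, W.B., Lindenstrauss, J.: Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26, 189–206 (1984)
9. Larsen, K.G., Nelson, J.: Optimality of the Johnson–Lindenstrauss lemma. In: FOCS 2017, pp. 633–638
10. Magen, A.: Dimensionality reductions in $\ell_2$ that preserve volumes and distance to affine spaces. Discrete Comput. Geom. 38, 139–153 (2007)
11. Magen, A., Zouzias, A.: Near optimal dimensionality reductions that preserve volumes. In: APPROX and RANDOM 2008, LNCS 5171, pp. 523–534
12. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
13. Rothvoss, T.: Constructive discrepancy minimization for convex sets. SIAM J. Comput. 46, 224–234 (2017)
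14. Šidák, Z.: Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. 62, 626–633 (1967)
15. Warren, H.E.: Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. 133, 167–178 (1968)
16. Zouzias, A.: Low dimensional Euclidean volume preserving embeddings. arXiv:1003.0511 (2010)

## Appendix

### Packing Bounds for Inner Products

The following is a version of the volume argument of Alon and Klartag [3], proved here in the form we need. It uses Šidák's inequality [14]: under a centred Gaussian measure, an intersection of origin-symmetric slabs has measure at least the product of the measures of the slabs.

**Lemma 7.** *Let $1\le d\le n$ and $\delta>0$. Consider a family of tuples $(u_1,\dots,u_n,v_1,\dots,v_n)$ of vectors of norm at most $2$ in $\mathbb R^d$. Suppose that any two tuples differ by more than $\delta$ in some inner product $\langle u_i,v_j\rangle$. Then the family has size at most*
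$$\left(9e^5\max\Big\{1,\ \frac{288\log(2n/d)}{\delta^2d}\Big\}\right)^{nd}.$$

*Proof.* For a list $w=(w_1,\dots,w_n)$ of vectors of norm at most $3$, define
$$\mathcal K(w)=\{x\in\mathbb R^d:\ \|x\|_\infty\le d^{-1/2},\ \ |\langle x,w_i\rangle|\le\delta/4\text{ for all }i\}.$$
This set lies in the unit ball. Let $\tau^2=\min\{1/d,\ \delta^2/(288\log(2n/d))\}$, and consider the measure $\mathcal N(0,\tau^2I)$.

Each of the $d$ coordinate slabs has measure at least $1/e$. A standard normal variable exceeds $t$ in absolute value with probability at most $e^{-t^2/2}$, so each of the other $n$ slabs has measure at least $1-d/(2n)\ge e^{-d/n}$. By Šidák's inequality, $\mathcal K(w)$ has measure at least $e^{-2d}$. Dividing by the maximum of the density shows that its volume is at least
$$V=(2\pi\tau^2e^{-4})^{d/2}.$$

To a tuple $(u,v)$ of the family, attach the set of all $(u',v')$ with $v'_j\in v_j+\mathcal K(u)$ and $u'_i\in u_i+\mathcal K(v')$ for all $i,j$. All these vectors have norm at most $3$. By Fubini's theorem, the attached set has volume at least $V^{2n}$. Its members satisfy
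$$|\langle u'_i,v'_j\rangle-\langle u_i,v_j\rangle|\le|\langle u'_i-u_i,v'_j\rangle|+|\langle u_i,v'_j-v_j\rangle|\le\delta/2,$$
so the sets attached to different tuples are disjoint.

A ball of radius $3$ in $\mathbb R^d$ has volume at most $(18\pi e/d)^{d/2}$. The family therefore has at most $(18\pi e/d)^{nd}/V^{2n}=(9e^5/(d\tau^2))^{nd}$ members. □
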